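\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tX}{\mathsf{X}}
\newcommand{\tO}{\mathsf{O}}

\title{Learning RUMs: The Exponential Cost of Missing Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a Random Utility Model (RUM) with unknown noise, or a heterogeneous mixture of such models, can be learned from users who each reveal a random fraction $p$ of their pairwise comparisons among $n$ items. With complete rankings, polynomially many users suffice to learn the ranking distribution in total variation. We prove that for \emph{every} fixed $p<1$ the required number of users is $\exp(n^{1-o(1)})$, already for a single RUM with i.i.d.\ noise. Up to the $o(1)$, nothing improves on waiting for users whose comparisons happen to determine their whole ranking. With adaptively chosen questions, polynomial sample complexity still requires $n^{1-o(1)}$ comparisons per user, which is nearly the cost of sorting. We then show that a Lipschitz condition on the utility densities moves the threshold to $p=n^{-1/2}$, up to logarithmic factors. Above it, a random topological sort reduces learning any mixture to learning from complete rankings, with no separation assumption. Below it, even one component needs superpolynomially many users. The main lower bound comes from a RUM that contains a clock, whose cycles can be counted in a complete ranking but not once a small fraction of the comparisons is erased.
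\end{abstract}

\section{INTRODUCTION}

A Random Utility Model (RUM) ranks $n$ items by sorting independent noisy utilities \citep{thurstone}. Gumbel noise gives the Multinomial Logit (MNL) model, and Gaussian noise gives Thurstone's original model. In applications the noise law is rarely known and may differ between groups of users. Moreover, each user reveals only part of a ranking.

\citet{shahsong} proposed to handle these difficulties together. They consider heterogeneous mixtures of RUMs with unspecified noise, in which every comparison of every user is observed with probability $p$. They show that PCA separates well-separated components, typically once $p$ is of order $n^{-1/2}$ up to logarithms for a fixed number of components. This reduces the mixture to single components, which are then to be fitted under a parametric assumption. They also ask how small $p$ can be.

Whether the whole task can be carried out without knowing the noise has remained unclear. There is reason for optimism. For an arbitrary distribution over permutations, missing comparisons are fatal: one can plant a parity constraint on $n/2$ disjoint adjacent pairs, which is invisible unless all those pairs are observed. But in a RUM, comparisons of disjoint pairs are independent, so no such constraint can be planted. RUMs also form a small class, learnable from polynomially many complete rankings. One might therefore expect that losing one comparison in a thousand does little harm. We show that it makes the sample complexity nearly exponential, and we determine how many comparisons can be lost when the noise is regular.

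\subsection{Our Contributions}

Our main result is Theorem \ref{thm:main}. For every fixed $p<1$, it gives two RUMs with i.i.d.\ noise that one complete ranking tells apart with probability $1-o(1)$, although the laws of the observed comparisons are within $\exp(-n^{1-o(1)})$ in total variation. Consequently, the number of users needed to learn the ranking distribution jumps from polynomial at $p=1$ to $\exp(n^{1-o(1)})$ at every fixed $p<1$ (Corollary \ref{cor:main}). The bound is information-theoretic. It also applies to a learner who adaptively asks each user up to $n^{1-o(1)}$ comparisons (Corollary \ref{cor:adaptive}).

The proof plants a parity in a quantity that is not attached to any fixed set of pairs. We write a faint periodic signal along the utility axis and place one marked item after an even or an odd number of periods. From a complete ranking one can follow the phase of the signal and count the periods. The signal is carried by short patterns whose sign is lost if any one of about $(1-p)^{-1}\log\log n$ adjacent comparisons is missing. Erasures therefore weaken it by a power of $\log n$, and this is enough for the observer to lose the phase. There are $n^{1-o(1)}$ independent opportunities to miscount by one period, and they wash out the parity at an exponential rate.

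Our second result, Theorem \ref{thm:regular}, concerns utilities whose log-densities are Lipschitz on a common bounded scale. Here the threshold for polynomial sample complexity is $p=n^{-1/2}$, up to logarithms. Above it, $O(kn^{3/2})$ users suffice for any mixture of $k$ such RUMs, whatever its weights and separation. For $p\le n^{-1/2-c}$, a single component needs $\exp(n^{\Omega(1)})$ users. Thus the rate that \citet{shahsong} found sufficient for clustering separated components is the critical rate for learning the ranking distribution in this class.

\subsection{Related Work}

\paragraph{RUM Learning with Known Noise.}
A single MNL model can be estimated efficiently from sparse comparisons or partial rankings \citep{negahban,hajek}. Mixtures of MNL models have been learned by tensor methods \citep{ohshah} and by spectral clustering followed by parametric estimation \citep{nguyen}. \citet{maowu} use small groups of comparisons to learn mixtures of Mallows models. \citet{cher} show that a correlated probit model is identified by triples but not by isolated pairs. In these parametric models, low-order marginals carry the necessary information. Our two RUMs have almost identical marginals on every set of up to $n^{1-o(1)}$ items.

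\paragraph{Unknown Noise.}
\citet{sst} estimate pairwise probabilities under stochastic transitivity, and \citet{alovisetti} recover the order of the utilities under unknown log-concave noise. These targets are weaker than the ranking distribution. \citet{turvey} studies which distributions on permutations arise from independent utilities. We are not aware of an earlier superpolynomial sample lower bound for a single RUM in the observation model of \citet{shahsong}.

\paragraph{Erasures and Deletions.}
A distribution supported on polynomially many binary strings can be learned in polynomial time at any constant erasure rate \citep{moitrasaks}; see also \citet{psw}. Theorem \ref{thm:main} shows that RUMs behave very differently. Our analysis resembles work on trace reconstruction \citep{dos,nazarov}, where uncertainty about position damps high frequencies. Estimates on oscillating weights, such as the one in Lemma \ref{lem:parity}, are standard in both literatures.

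\paragraph{Borrowed Tools.}
We describe random words through signatures \citep{chen}. We use Thue--Morse words as in the semigroup laws for nilpotent groups \citep{malcev,neumann} and in reconstruction from subsequences \citep{manvel}. Lemma \ref{lem:slip} uses a coupling in the style of Ornstein and Mineka \citep[see][]{lindvall}. The picture of a tracker that slips by whole cycles comes from phase-locked loops \citep{viterbi}. The positive result uses the factorization of banded permutations \citep{strang} and the martingale bound for random permutations \citep{maurey}.

\section{MODEL AND PROBLEM}\label{sec:model}

\paragraph{Generative Model.}
We list items in increasing order of utility, and identify a model with the distribution of its ranking.

\begin{definition}
A \emph{generic RUM} sorts $Z_a=u_a+\varepsilon_a$, $a\in[n]$, where the $u_a$ are deterministic and the $\varepsilon_a$ are independent with atomless laws. It has \emph{i.i.d.\ noise} if the $\varepsilon_a$ share one law. A \emph{$k$-mixture} is a convex combination of at most $k$ RUMs, whose noise laws may differ.
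\end{definition}

\begin{definition}
A RUM is \emph{$B$-regular} if, after one strictly increasing map is applied to all utilities, each $Z_a$ has a positive density $f_a$ on $(0,1)$ and $\log f_a$ is $B$-Lipschitz.
\end{definition}

\begin{example}
Take standard logistic noise and $|u_a|\le b$. Applying the logistic distribution function gives $f_a(t)=e^{u_a}/(t+e^{u_a}(1-t))^2$, so this RUM is $2(e^b-1)$-regular. Gumbel and Gaussian RUMs with unequal utilities are not regular, because their likelihood ratios degenerate in the tails.
\end{example}

\paragraph{Model for Observations.}
We follow \citet{shahsong}. Each of $N$ users independently draws a ranking from $P$. Each of its $\binom n2$ comparisons is then revealed independently with probability $p$. We write $P^{(p)}$ for the law of the resulting directed graph on $[n]$.

\paragraph{Notation.}
$\TV$ denotes total variation distance. The letters $c,C$ denote positive absolute constants, and $C_B$ a constant depending only on $B$. Their values may change from line to line.

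\paragraph{Problem Statement.}
For a class $\cC$ of ranking distributions, let $N^*(\cC,p)$ be the least $N$ for which some estimator $\widehat P$ satisfies
\[
\sup_{P\in\cC}\E\,\TV(\widehat P,P)\le 1/3 .
\]
The estimator may use unlimited computation and need not take values in $\cC$. We want to know when $N^*$ is polynomial in $n$. Since comparisons can be discarded, $N^*$ is nonincreasing in $p$.

\section{ALGORITHM}

For regular RUMs we complete each user's ranking, and then treat the completed rankings as genuine samples.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Learning by Completion}

\textbf{Input:} the comparisons of $N$ users, and a finite set $\cQ$ of ranking distributions.
\begin{enumerate}
\item For each user, repeatedly remove an item chosen uniformly among those not observed to beat any remaining item. The order of removal is the \emph{completed ranking}.
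\item Let $P_N$ be the empirical law of the completed rankings. Output a $Q\in\cQ$ minimizing $\max_A|Q(A)-P_N(A)|$, where $A$ ranges over the sets $\{\sigma:Q'(\sigma)>Q''(\sigma)\}$ with $Q',Q''\in\cQ$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 1 takes linear time and uses no knowledge of the model. Step 2 is the minimum distance estimate of Yatracos. We use it to bound the sample size and do not claim that it is computationally efficient.

\section{MAIN RESULTS}

\subsection{Theorem Statement}

\begin{theorem}\label{thm:main}
There are absolute constants $C,n_0$ such that the following holds for $n\ge n_0$ and $0<p\le 1-(\log n)^{-1/5}$. There are two RUMs $P_+,P_-$ on $n$ items, each with i.i.d.\ noise, such that
\[
\TV(P_+,P_-)\ge 1-\frac{C}{\log^2 n}
\]
and
\[
\TV\big(P_+^{(p)},P_-^{(p)}\big)\le
\exp\bigg(-n\cdot\exp\Big(-C\Big(\frac{\log\log n}{1-p}\Big)^{4}\Big)\bigg)
=\exp\big(-n^{1-o(1)}\big).
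\]
The two RUMs have the same utility vector, which takes five distinct values. Their noise densities are infinitely differentiable and compactly supported.
\end{theorem}

The densities in Theorem \ref{thm:main} oscillate rapidly. Limiting the oscillation changes the answer.

\begin{theorem}\label{thm:regular}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Let $P$ be any mixture of $B$-regular RUMs, and let $P'$ be the law of a completed ranking. Then
\[
\TV(P',P)\le \frac{C_B\log n}{p\sqrt n}.
\]
If $P$ is a $k$-mixture, $\epsilon\in(0,1)$ and $N\ge C_Bkn^{3/2}/\epsilon^3$, then Algorithm 1, with a set $\cQ$ depending only on $n,k,B,\epsilon$, has expected total variation error at most $\epsilon+C_B\log n/(p\sqrt n)$.
\item[(b)] If $1/n\le p\le c/\sqrt n$, there are two $1$-regular RUMs with $\TV(P_+,P_-)\ge0.99$ and
\[
\TV\big(P_+^{(p)},P_-^{(p)}\big)\le 2n\exp\big(-\lfloor(p\sqrt n)^{-1/4}\rfloor\big).
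\]
\end{enumerate}
\end{theorem}

\subsection{Consequences for Sample Complexity}

\paragraph{Generic Upper Bound.}
Theorem \ref{thm:main} should be compared with an elementary strategy: keep only those users whose comparisons determine their entire ranking.

\begin{proposition}\label{prop:wait}
For $\epsilon\in(0,1)$, $k$-mixtures of generic RUMs can be learned to expected total variation error $\epsilon$ from $Cp^{-(n-1)}kn^3\log n/\epsilon^3$ users.
\end{proposition}

\begin{corollary}\label{cor:main}
Let $k\le n^{O(1)}$.
\begin{enumerate}
\item[(a)] Let $\cC$ be the class of single RUMs with i.i.d.\ noise, or the class of $k$-mixtures of generic RUMs. Then $N^*(\cC,1)\le n^{O(1)}$, whereas for every fixed $p\in(0,1)$,
\[
\exp\big(n^{1-o(1)}\big)\le N^*(\cC,p)\le \exp\big(O(n)\big).
\]
\item[(b)] Let $\cC$ be the class of $k$-mixtures of $B$-regular RUMs, with $B\ge1$ fixed. Then $N^*(\cC,p)=O(kn^{3/2})$ if $p\ge C_Bn^{-1/2}\log n$. It is superpolynomial if $p=o(n^{-1/2}\log^{-4}n)$, and at least $\exp(n^{\Omega(1)})$ if $p\le n^{-1/2-\Omega(1)}$.
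\end{enumerate}
\end{corollary}

\paragraph{Chosen Comparisons.}
Suppose instead that the learner asks each user at most $m$ comparisons, each chosen in the light of all previous answers. The user answers according to one ranking drawn from $P$. With $m=O(n\log n)$ the learner can sort, so polynomially many users suffice. This budget is optimal up to a factor $n^{o(1)}$.

\begin{corollary}\label{cor:adaptive}
If $m\le n\exp(-C(\log\log n)^4)$, then learning a single RUM with i.i.d.\ noise to expected error $1/3$ requires $\exp(n^{1-o(1)})$ users.
\end{corollary}

\begin{remark}
Consider the equal mixture of the two RUMs of Theorem \ref{thm:main}, and suppose that both are known. A complete ranking reveals its component with probability $1-o(1)$. Given $99.9\%$ of the comparisons, no rule succeeds with probability above $\frac12+\exp(-n^{1-o(1)})$. This does not conflict with the clustering theorem of \citet{shahsong}, which assumes a gap between the pairwise marginals.
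\end{remark}

\section{EXAMPLES}\label{sec:examples}

This section constructs the instances behind the two lower bounds. Their properties are proved in the appendices. The parameters of each subsection are local to that construction.

\subsection{A RUM That Contains a Clock}\label{sec:clock}

\paragraph{Description of the Setup.}
Items have five types $\tO,\tA,\tB,\tX,\star$. Recording the types along a ranking gives a word. We first define two distributions on words, and realize them by RUMs in Appendix \ref{app:realize}.

We identify a measure $S$ on words with the formal series $\sum_wS(w)\,w$ in noncommuting letters. The product of two probability laws is then the law of the concatenation of independent words. For instance, $e^{-\mu}\exp(\mu\tA)$ is the law of a run of $\Poi(\mu)$ letters $\tA$.

A \emph{program} is a sequence $U=(y_1,\dots,y_\lambda)$ of letters from $\{\tA,\tB,\tX\}$. Its \emph{signature}, and its \emph{output law} at intensity $\mu$, are
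\[
\sig U=\exp(y_1)\cdots\exp(y_\lambda),\qquad
S_U=e^{-\lambda\mu}\exp(\mu y_1)\cdots\exp(\mu y_\lambda).
\]
Put
\[
J=\lceil\log^2n\rceil,\qquad \gamma=J^{-3},\qquad
r=\Big\lceil\frac{3\log J}{1-p}\Big\rceil,\qquad d=2r+1,
\]
so that $p^r\le\gamma$. With $z=\tA\tB-\tB\tA$, define $\Lambda_0=\tX$ and $\Lambda_{i+1}=z\Lambda_i-\Lambda_iz$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_r=\sum_{i=0}^r(-1)^i\binom ri z^{r-i}\,\tX\,z^i .
\end{equation}
Lemma \ref{lem:programs} gives two programs of a common length $\lambda$ whose signatures differ by $\Lambda_r$ plus terms of higher degree. Let $S_+,S_-$ be their output laws at intensity $\mu=\gamma\lambda^{-2d-1}$. We call a word drawn from $S_\pm$ a \emph{tick}, and measure the information it carries about its sign by
\[
I=\sum_w\frac{(S_+(w)-S_-(w))^2}{S_+(w)+S_-(w)} .
\]
Here and below $0/0=0$. Set
\[
W=\lceil J/I\rceil,\qquad \ell=100\lceil\sqrt W\rceil,\qquad L=\lfloor n/(\ell J^2)\rfloor .
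\]

A \emph{cell} is a \emph{spacer} of $\Poi(J)$ letters $\tO$ followed by a tick. A \emph{period} consists of $\ell/2$ positive cells followed by $\ell/2$ negative ones. Their laws are
\[
T_\pm=e^{-J}\exp(J\tO)\,S_\pm,\qquad \Pi=T_+^{\ell/2}\,T_-^{\ell/2}.
\]
Let $\pi_+$ and $\pi_-$ be $\Bin(L,\frac12)$ conditioned to be even and odd, respectively. The two word distributions are
\begin{equation}\label{eq:M}
M_\pm=\sum_{j=0}^L\pi_\pm(j)\;\Pi^{L+j}\star\Pi^{2L-j}.
\end{equation}
Both consist of $3L$ periods. They differ only in the position of the single letter $\star$.

\paragraph{Implications.}
Counting letters $\tO$ measures the number of elapsed cells, with an error that performs a random walk. In a complete ranking, $W$ cells reveal the phase within the period. Over those cells the error moves by a small fraction of a period, so it can be corrected as it accumulates. After erasures, seeing the phase takes at least of order $1/(\gamma I)\approx J^2W$ cells. The error reaches a full period within only $O(JW)$ cells, so the count is lost.

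\subsection{A Regular RUM below the Threshold}\label{sec:wave}

\paragraph{Description of the Setup.}
Let $m=\lfloor(p\sqrt n)^{-1/4}\rfloor$, $D=12m^3$, $L=\lceil8pn\rceil$ and $\eta=1/(8\pi DL)$. Define
\[
\varphi(t)=\sin^{2m}(\pi t)\cos(2\pi Dt),\qquad \psi(t)=\varphi(Lt).
\]
For signs $s_1,\dots,s_n$ to be chosen, $P_\pm$ gives item $a$ the density $1\pm s_a\eta\psi$ on $(0,1)$. Since $D>m$, the function $\varphi$ has mean zero over a period. Also $|\psi|\le1$ and $|\psi'|\le4\pi DL$. Hence these are densities and both models are $1$-regular.

\paragraph{Implications.}
An item's rank locates its utility to within about $n^{-1/2}$, which resolves the oscillation of $\psi$. The observed comparisons locate it only to within about $1/(pn)$, which spans many oscillations.

\section{DISCUSSION}

Without restrictions on the noise, learning the ranking distribution of a RUM requires nearly complete rankings, even after a mixture has been perfectly clustered. With regular noise, a fraction $n^{-1/2}$ of the comparisons is necessary and sufficient, up to logarithms. Several questions remain.

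\paragraph{Very Few Missing Comparisons.}
Proposition \ref{prop:wait} is polynomial when $1-p=O(\log n/n)$, and Theorem \ref{thm:main} applies when $1-p\ge(\log n)^{-1/5}$. We do not know where the transition lies between these ranges. Nor do we know whether $\exp(\Omega(n))$ users are needed at fixed $p$.

\paragraph{Shape Constraints and Weaker Targets.}
Theorem \ref{thm:main} is an asymptotic worst-case statement, and its noise laws have many modes. It does not obstruct estimating pairwise marginals, or other events involving few comparisons. The threshold for unknown log-concave noise is open, and would have to account for the tails that regularity excludes.

\paragraph{Computation.}
Theorem \ref{thm:regular}(a) transfers to partial data any learner for complete rankings that tolerates small total variation misspecification. It would be useful to know which classes of regular mixtures admit such a learner in polynomial time.

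\appendix

\section{Notation}\label{app:notation}

\noindent\emph{Distances.}
We write $\|\cdot\|$ for the $\ell_1$ norm, so that $\TV(P,Q)=\frac12\|P-Q\|$. Let
\[
H^2(P,Q)=\sum\big(\sqrt P-\sqrt Q\big)^2,\qquad
\Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}.
\]
Then $\TV\le H\le\sqrt\Delta$, and $H^2$ is subadditive over product measures. Neither $\TV$ nor $H$ increases when a common random map is applied.

\medskip\noindent\emph{Observing a word.}
Given a word, label its positions by their letters, and include each arc $i\to i'$ with $i<i'$ independently with probability $p$. Retain only the isomorphism class of this lettered directed graph. Let $\cK S$ be the law of this class when the word has law $S$.

The product of two graph laws is defined by drawing the two graphs independently, taking their disjoint union, and adding each arc from the first to the second independently with probability $p$. This product is bilinear and associative, and
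\begin{equation}\label{eq:hom}
\cK(SS')=(\cK S)(\cK S').
\end{equation}

\medskip\noindent\emph{Minimum distance estimate.}
Given $N$ i.i.d.\ samples from any law $P'$, the output of Step 2 of Algorithm 1 satisfies
\begin{equation}\label{eq:yatracos}
\E\,\TV(\widehat P,P')\le3\min_{Q\in\cQ}\TV(Q,P')+C\sqrt{\log(2|\cQ|)/N};
\end{equation}
see \citet[Chapter 6]{dl}. If a class has an $\epsilon$-cover in total variation of size $e^A$, then its $k$-mixtures have a $2\epsilon$-cover of size $e^{kA}(C/\epsilon)^k$. This follows by also covering the simplex of weights.

\section{Technical Result: Effect of Missing Values on a Tick}

\subsection{Two Programs with a Prescribed Difference}

Write $O_i$ for any series all of whose terms have degree at least $i$.

\begin{lemma}\label{lem:programs}
For every $r\ge1$ there are programs $U,V$ of the same length $\lambda\le2^{5r^2}$ with
\[
\sig U-\sig V=\Lambda_r+O_{2r+2}.
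\]
\end{lemma}

\begin{proof}
We use induction. For $r=0$, the displayed identity holds with $U=(\tX)$ and $V$ empty. Suppose it holds for $r-1$, and let $d=2r+1$.

Define programs by concatenation:
\[
F_0=\tA\tB V,\qquad G_0=\tB\tA V,\qquad F_{i+1}=F_iG_i,\qquad G_{i+1}=G_iF_i .
\]
Signatures are multiplicative and have constant term $1$. Thus $\sig F_{i+1}-\sig G_{i+1}$ is the commutator of $\sig F_i-\sig G_i$ with $\sig G_i-1$. It follows that $\sig F_d-\sig G_d=O_{d+1}$.

The program $F_d$ begins with $F_0$, and $G_d$ begins with $G_0$. Write $F_d=\tA\tB VF'$ and $G_d=\tB\tA VG'$, and set
\[
U'=\tA\tB\,U\,F',\qquad V'=\tB\tA\,U\,G'.
\]
These have equal length, at most $2^{d+2}\max(|U|,|V|)$. Iterating gives $\lambda\le2^{r^2+4r}\le2^{5r^2}$.

Let $u=\sig(\tA\tB)$, $v=\sig(\tB\tA)$, and
\[
E=(\sig U-\sig V)(\sig V)^{-1}=\Lambda_{r-1}+O_{d-1}.
\]
Then $\sig U'=(1+uEu^{-1})\sig F_d$ and $\sig V'=(1+vEv^{-1})\sig G_d$. Since $u-v=z+O_3$ and $u^{-1}-v^{-1}=-z+O_3$,
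\[
uEu^{-1}-vEv^{-1}=(u-v)Eu^{-1}+vE(u^{-1}-v^{-1})=z\Lambda_{r-1}-\Lambda_{r-1}z+O_{d+1}.
\]
Hence $\sig U'-\sig V'=\Lambda_r+O_{d+1}$.
\end{proof}

\subsection{Information before and after Erasures}

Recall that $I=\Delta(S_+,S_-)$ and $\mu=\gamma\lambda^{-2d-1}$.

\begin{lemma}\label{lem:tick}
$I\ge\frac1{15}(\mu/\lambda)^d$ and $\Delta(\cK S_+,\cK S_-)\le31\gamma I$.
\end{lemma}

\begin{proof}
Under either law, the length of a tick is $\Poi(\lambda\mu)$, and $\lambda\mu\le\gamma\le1$. By Lemma \ref{lem:programs}, the two laws agree on words shorter than $d$. On words of length $d$,
\[
S_+(w)-S_-(w)=e^{-\lambda\mu}\mu^d\Lambda_r(w).
\]
Some such word has $|\Lambda_r(w)|\ge1$, and it has $S_\pm(w)\le(\lambda\mu)^d$. This word alone contributes at least $e^{-2}\mu^{2d}/(2(\lambda\mu)^d)$ to $I$, which proves the first bound.

The observed graph determines the length of the word, so we may split $\Delta(\cK S_+,\cK S_-)$ by length. Lengths below $d$ contribute nothing. Lengths above $d$ contribute at most their total mass under the two laws, which is at most
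\[
2(\lambda\mu)^{d+1}=2\gamma(\mu/\lambda)^d\le30\gamma I .
\]

For length $d$, consider pairs $(w,E)$, where $E$ is the set of observed pairs of positions. By \eqref{eq:Lambda}, a word with $\Lambda_r(w)\neq0$ splits uniquely into one letter $\tX$ and $r$ adjacent pairs, each $\tA\tB$ or $\tB\tA$. Reversing one of these pairs changes the sign of $\Lambda_r(w)$.

If $E$ misses one of the $r$ pairs, exchange the two positions of the first missing pair, both in $w$ and in $E$. This is an involution that preserves $|E|$. It also preserves the isomorphism class of the observed graph, because the two positions are adjacent and were not compared. All such terms therefore cancel in $\cK S_+-\cK S_-$.

Apply Cauchy--Schwarz to the remaining terms within each isomorphism class. The contribution of length $d$ is at most
\[
\sum_{w:\Lambda_r(w)\ne0}\ \sum_{E\text{ containing the $r$ pairs of }w}
\Pr(E)\,\frac{(S_+(w)-S_-(w))^2}{S_+(w)+S_-(w)}\le p^rI\le\gamma I.\qedhere
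\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We use the parameters of Section \ref{sec:clock} and assume that $n$ is large. We have $\log(1/\gamma)\le r$ and $\log\lambda\le5r^2$, so Lemma \ref{lem:tick} gives
\begin{equation}\label{eq:sizes}
I\ge e^{-Cr^4},\qquad\text{where}\qquad
r^4\le C\Big(\frac{\log\log n}{1-p}\Big)^4=o(\log n).
\end{equation}
Thus $W$ and $\ell$ are $n^{o(1)}$ and $L=n^{1-o(1)}$, uniformly in the permitted $p$. Since $I\le2$, we also have $W\to\infty$ and $J\le WI\le2J$.

The proof has four parts. We decode the complete word, show that observed graphs can slip by one period, amplify the slips, and realize the words by RUMs.

\subsection{A Complete Word Determines the Number of Periods}

\begin{lemma}\label{lem:decode}
There is a decoding rule with the following property for every $0\le j\le L$. With probability at least $1-n^{-3}$, a word drawn from $\Pi^{L+j}\star\Pi^{2L-j}$ begins with $\tO$, and the rule returns $j$ on this word followed by any suffix.
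\end{lemma}

\begin{proof}
Number the cells $t=1,\dots,3L\ell$. Let $s_t\in\{\pm1\}$ be the sign of cell $t$ and $w_t$ its tick. Let $J\tau_t$ be the number of letters $\tO$ in the first $t$ cells, and let $D_t=\tau_t-t$, with $D_0=0$. The letter $\star$ follows cell $t^*=(L+j)\ell$.

\paragraph{Step 1: A high-probability event.}
Let $\mathcal E$ be the event that all spacers are nonempty and
\[
|D_t-D_{t'}|\le\sqrt W\qquad\text{whenever }|t-t'|\le4W .
\]
For $t>t'$ in this range, $J(D_t-D_{t'})$ is a centered Poisson variable of variance at most $4WJ$. Bernstein's inequality and a union bound give $\Pr(\mathcal E^c)\le Cn^2e^{-cJ}$.

Condition on spacers satisfying $\mathcal E$. The ticks remain independent. The nonempty ticks are exactly the maximal runs of letters from $\{\tA,\tB,\tX\}$. The decoder can read each of them together with its value $\tau_t$. It can also read $\tau_{t^*}$.

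Let $B_i=\{t:(i-1)W<\tau_t\le iW\}$, and let $B_{i^*}$ contain $t^*$. At least $L\ell\ge4W$ cells follow $t^*$. Hence, on $\mathcal E$, each $B_i$ with $1\le i\le i^*$ is an interval of between $W/2$ and $2W$ cells that ends before the last cell. The decoder uses only these windows, so a suffix has no effect.

Let $\delta_i$ be the value of $D_t$ at the first cell of $B_i$, and let $\delta_0=0$. Then
\begin{equation}\label{eq:drift}
|D_t-\delta_i|\le\ell/100\quad(t\in B_i),\qquad |\delta_i-\delta_{i-1}|\le\ell/100 .
\end{equation}

\paragraph{Step 2: Estimating the phase.}
Let $f=(S_+-S_-)/(S_++S_-)$. Then $|f|\le1$, $f$ vanishes on the empty word, and
\[
\E f(w_t)=s_tI/2,\qquad \E f(w_t)^2\le I .
\]
With $e(y)=\exp(2\pi\mathrm iy)$, the decoder can therefore compute
\[
Y_i=\sum_{t\in B_i}f(w_t)\,e(\tau_t/\ell).
\]
Put $\kappa=\ell^{-1}\sum_{t=1}^\ell s_te(t/\ell)$, so that $|\kappa|=2/(\ell\sin(\pi/\ell))\ge2/\pi$. Split $B_i$ into runs of $\ell$ cells and a remainder. By \eqref{eq:drift},
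\[
\E Y_i=\tfrac12I|B_i|\,e(\delta_i/\ell)\,(\kappa+\zeta_i),\qquad
|\zeta_i|\le\frac{2\pi}{100}+\frac{2\ell}{|B_i|}\le0.07 .
\]
The summands of $Y_i$ are independent and bounded by $1$, with total variance at most $I|B_i|$. Since $I|B_i|\ge J/2$, Bernstein's inequality gives $|Y_i-\E Y_i|\le0.01\,I|B_i|$ except with probability $4e^{-cJ}$.

In that case $Y_i/\kappa$ is a positive multiple of $e(\delta_i/\ell)(1+\zeta)$ for some $|\zeta|\le0.15$. Its argument determines $\delta_i$ modulo $\ell$ to within $0.03\ell$.

\paragraph{Step 3: Following the phase.}
Start with $\hat\delta_0=0$. Let $\hat\delta_i$ be the representative of the $i$-th estimate that is closest to $\hat\delta_{i-1}$. By induction and \eqref{eq:drift}, the representative within $0.03\ell$ of $\delta_i$ lies within $0.07\ell$ of $\hat\delta_{i-1}$, so it is the one chosen.

Therefore $\tau_{t^*}-\hat\delta_{i^*}$ is within $0.04\ell$ of $t^*=(L+j)\ell$, and rounding recovers $j$. The total failure probability is at most $Cn^2e^{-cJ}\le n^{-3}$.
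\end{proof}

\subsection{Observed Graphs Slip by One Period}

\begin{lemma}\label{lem:slip}
Let $A=\cK\Pi$ and $h=C_0\ell J$, where $C_0$ is a sufficiently large absolute integer. Then $\|A^h-A^{h+1}\|\le1$.
\end{lemma}

\begin{proof}
Write $T=T_+$.

\paragraph{Step 1: Removing the signal.}
Let $h'\in\{h,h+1\}$. By \eqref{eq:hom}, subadditivity of $H^2$ and Lemma \ref{lem:tick},
\begin{equation}\label{eq:remove}
\|A^{h'}-\cK T^{h'\ell}\|\le2\sqrt{31\,h'\ell\gamma I}\le C\sqrt{C_0J^2\gamma}=o(1).
\end{equation}
Here we used $\ell^2I\le CWI\le CJ$.

\paragraph{Step 2: Slipping by one cell.}
We claim that for all $m\ge1$,
\begin{equation}\label{eq:mineka}
\|T^m-T^{m+1}\|\le C\sqrt{J/m}.
\end{equation}
In $J$ or $J+1$ cells, all ticks are empty with probability at least $e^{-(J+1)\gamma}\ge1/2$. The word is then a run of letters $\tO$ of length $\Poi(J^2)$ or $\Poi(J^2+J)$. These two Poisson laws have Hellinger affinity at least $e^{-1/8}$, so their minimum has mass at least $e^{-1/4}/2>1/3$. Hence there are probability laws $\Xi,\Xi_0,\Xi_1$ on words with
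\[
T^{J+\xi}=\tfrac16\,\Xi+\tfrac56\,\Xi_\xi,\qquad\xi\in\{0,1\}.
\]

We build two words in rounds. With probability $1/6$, a round draws a word from $\Xi$ and two independent fair bits $\xi,\xi'$. Otherwise it draws one fair bit $\xi=\xi'$ and a word from $\Xi_\xi$. The drawn word is appended to both copies. It counts as $J+\xi$ cells in the first copy and $J+\xi'$ cells in the second.

Stop when the second count exceeds the first by one, or after $\lfloor m/(J+1)\rfloor$ rounds, whichever comes first. Complete the copies to $m$ and $m+1$ cells with fresh cells, using the same fresh cells if the counts differ by the desired one.

Given the past and $\xi$, the word of a round has law $T^{J+\xi}$. Thus the first copy, multiplied by $T$ raised to the number of its remaining cells, is a measure-valued martingale. The same holds for the second copy. The completed words therefore have laws $T^m$ and $T^{m+1}$.

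The two words agree unless the walk $\sum(\xi'-\xi)$ fails to reach $1$ in time. This walk has steps $\pm1$ with probability $1/24$ each, and otherwise stays put. By the reflection principle, the failure probability is at most $C\sqrt{J/m}$. This proves \eqref{eq:mineka}.

\paragraph{Step 3: Slipping by one period.}
Applying \eqref{eq:mineka} $\ell$ times gives
\[
\|T^{h\ell}-T^{(h+1)\ell}\|\le C\ell\sqrt{J/(h\ell)}=C/\sqrt{C_0}\le1/2 .
\]
Apply $\cK$ and combine with \eqref{eq:remove}.
\end{proof}

\subsection{Repeated Slips Hide the Parity}

\begin{lemma}\label{lem:parity}
With $R=\lfloor L/(h+1)\rfloor$, we have $\|\cK M_+-\cK M_-\|\le4(2L+1)^2(0.94)^R$.
\end{lemma}

\begin{proof}
Given $j$, the observed graph has law $A^{L+j}\star A^{2L-j}$. By Lemma \ref{lem:slip}, there are probability laws $\Theta,\Theta_0,\Theta_1$ on graphs with
\[
A^{h+\xi}=\tfrac12\Theta+\tfrac12\Theta_\xi,\qquad\xi\in\{0,1\}.
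\]
Take independent fair bits $\xi_1,\dots,\xi_R,\xi_1',\dots,\xi_R'$. Whatever their values,
\[
A^{L+j}\star A^{2L-j}=
\Big(\prod_iA^{h+\xi_i}\Big)\,A^{L-Rh+j-\sum_i\xi_i}\star A^{2L-Rh-j-\sum_i\xi_i'}\,\Big(\prod_iA^{h+\xi_i'}\Big),
\]
and all exponents are nonnegative.

For each of the $2R$ outer factors, toss an independent fair coin to choose between $\Theta$ and $\Theta_\xi$. Call the factor \emph{hidden} if $\Theta$ is chosen. Condition on the coins and on the bits of the factors that are not hidden. Let $g$ and $g'$ be the numbers of hidden factors on the two sides. The sums of their bits are independent variables $X\sim\Bin(g,\frac12)$ and $X'\sim\Bin(g',\frac12)$.

The laws of the outer factors are now fixed. The law of the graph therefore depends on $j$ and the hidden bits only through the pair $(j-X,\,j+X')$. Let $\omega$ be the difference between the laws of this pair under $j\sim\pi_+$ and $j\sim\pi_-$. It suffices to bound $\E\|\omega\|$.

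Since $\pi_+(j)-\pi_-(j)=2(-1)^j\binom Lj2^{-L}$, the Fourier transform of $\omega$ satisfies
\[
|\widehat\omega(\theta,\theta')|=2\,\Big|\sin\frac{\theta+\theta'}2\Big|^{L}\,\Big|\cos\frac\theta2\Big|^{g}\,\Big|\cos\frac{\theta'}2\Big|^{g'},
\qquad\theta,\theta'\in[-\pi,\pi].
\]
If $|\theta|\ge\pi/3$ or $|\theta'|\ge\pi/3$, one of the cosines is at most $\sqrt3/2$. Otherwise the sine is at most $\sqrt3/2$ in absolute value. As $g,g'\le L$, Fourier inversion bounds every atom of $\omega$ by $2(\sqrt3/2)^{\min(g,g')}$.

There are at most $(2L+1)^2$ atoms. Finally, $g$ and $g'$ have law $\Bin(R,\frac12)$, so
\[
\E(\sqrt3/2)^{\min(g,g')}\le2\Big(\frac{1+\sqrt3/2}2\Big)^R\le2(0.94)^R.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof: Realization with I.I.D.\ Noise}\label{app:realize}

\paragraph{Step 1: One law for each type.}
Number the types $\tO,\tA,\tB,\tX,\star$ as $0,1,2,3,4$. The law $\Pi^{3L}$ is a product of Poisson runs. Assign to these runs, in order, disjoint subintervals of $(0,1)$. Reserve one further subinterval after each period.

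For $i\le3$, let $m_i$ be the total mean of the runs of type $i$. Let $\nu_i$ give the interval of each such run a mass equal to its mean divided by $m_i$. Let $\nu_4^\pm$ give mass $\pi_\pm(j)$ to the reserved interval after period $L+j$. Spread every mass over its interval by a smooth bump.

Draw $\Poi(m_i)$ independent points from $\nu_i$ for each $i\le3$, and one point from $\nu_4^\pm$. By Poisson splitting, their types, read in increasing order, form a word with law $M_\pm$.

\paragraph{Step 2: One noise law for all types.}
Give one item the type $\star$. Divide the other items as evenly as possible among the remaining types, with $n_i$ items of type $i$. Set $\rho_i=m_i/n_i$ for $i\le3$, and $\rho_4=1-\sum_{i\le3}\rho_i$. Since $\sum_im_i\le6L\ell J\le6n/J$, we have $\rho_4\ge1-30/J$.

An item of type $i$ receives the utility $u=-2^i$. The common noise law is
\[
\nu^\pm=\sum_{i=0}^3\rho_i\,\nu_i(\cdot-2^i)+\rho_4\,\nu_4^\pm(\cdot-2^4).
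\]
This defines $P_\pm$.

An item of type $i$ that draws component $i'$ of the noise lands in $2^{i'}-2^i+(0,1)$. If $i'=i$, we call the item \emph{central}. The integers $2^{i'}-2^i$ with $i'\ne i$ are nonzero and distinct. Hence every other interval receives items of only one type, all with the same law. Their order is uniformly random under both models. In particular, given that $\star$ is not central, the two ranking laws agree.

\paragraph{Step 3: Comparison with the Poisson words.}
Given that $\star$ is central, the word of the central items has law $G\cdot M_\pm$, where the multiplication is pointwise. On a word with $k_i$ letters of type $i$,
\[
G=\prod_{i=0}^3\frac{\Pr(\Bin(n_i,\rho_i)=k_i)}{\Pr(\Poi(m_i)=k_i)}
\le\prod_{i=0}^3\frac1{\Pr(\Poi(n_i)=n_i)}\le(e\sqrt n)^4\le55n^2 .
\]
The first inequality holds because $\Bin(n_i,\rho_i)$ is the law of a $\Poi(m_i)$ variable conditioned on its sum with an independent $\Poi(n_i-m_i)$ variable being $n_i$.

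\paragraph{Step 4: Complete rankings.}
Items of type $\tO$ never land below $(0,1)$. So, when the central word begins with $\tO$, it begins at the first $\tO$ of the ranking. Apply the rule of Lemma \ref{lem:decode} from that point, and report the parity of its answer. Under either model, the error probability is at most $30/J+55/n$. Hence $\TV(P_+,P_-)\ge1-C/\log^2n$.

\paragraph{Step 5: Partial observations.}
Given that $\star$ is central, the whole observation can be generated from the isomorphism class of the central graph, by a random map that does not depend on the sign. The map assigns identities uniformly within types, places and orders the other items as in Step 2, and reveals each remaining comparison with probability $p$.

The factor $G$ depends only on letter counts, which are visible in the graph. Thus Lemma \ref{lem:parity} gives
\[
\TV\big(P_+^{(p)},P_-^{(p)}\big)\le55n^2\,\|\cK M_+-\cK M_-\|\le Cn^4(0.94)^R .
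\]
By \eqref{eq:sizes},
\[
R\ge\frac{cn}{\ell^2J^3}\ge\frac{cnI}{J^4}\ge ne^{-Cr^4}=n^{1-o(1)}.
\]
Increasing $C$ absorbs the prefactor and the constant $\log(1/0.94)$. This proves Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:regular}}

\subsection{Completion above the Threshold}

By convexity, it suffices to prove the first bound for one $B$-regular RUM. We may assume $p\ge n^{-1/2}$, since the bound is trivial otherwise.

View the ranking $\sigma$ as a map from positions to items. The graph of observed pairs of \emph{positions} is independent of the utilities. Step 1 of Algorithm 1 treats item names symmetrically. So the completed ranking is $\sigma\rho$, where $\rho$ is a random permutation of positions that is independent of $\sigma$.

\paragraph{Step 1: Completion moves items only a short distance.}
Fix a position $i$ and scan the later positions in order. Suppose that $s$ positions, including $i$, have been reached from $i$ by increasing paths of observed pairs. The next position is then reached with probability
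\[
1-(1-p)^s\ge q_s:=\tfrac12\min(sp,1).
\]
The time needed to reach $s^*=\lceil4\log n/p\rceil$ positions is thus dominated by a sum of independent geometric variables $G_s$, with total mean $\sum_{s<s^*}1/q_s\le C\log n/p$. For $\theta=p/8$ we have $\E e^{\theta G_s}\le e^{2\theta/q_s}$. So this time is below $w=\lceil C\log n/p\rceil$, except with probability $n^{-4}$. Afterwards, each position is missed with probability at most $n^{-4}$.

With probability at least $1-2n^{-2}$, all positions at distance at least $w$ are therefore joined by increasing paths. The completed ranking respects such paths, so $|\rho(i)-i|\le w$ for all $i$.

\paragraph{Step 2: Reduction to blocks.}
Fix such a $\rho$. Cut $[n]$ at the even multiples of $w$. Choose $\rho_2$ preserving these blocks so that $\rho_1=\rho\rho_2^{-1}$ is increasing on each of them.

Let $x\le n$ be an odd multiple of $w$. The set $\{i:\rho(i)\le x\}$ has $x$ elements, contains $[1,x-w]$, and is contained in $[1,x+w]$. After the sorting, it becomes $[1,x]$. So $\rho_1$ preserves the blocks obtained by cutting at the odd multiples of $w$.

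Writing $\TV$ also for the distance between the laws of two random rankings,
\[
\TV(\sigma,\sigma\rho)\le\TV(\sigma,\sigma\rho_1)+\TV(\sigma,\sigma\rho_2).
\]
It remains to treat a fixed permutation $\rho'$ that preserves consecutive blocks of size at most $2w$.

\paragraph{Step 3: Orders within blocks are nearly uniform.}
Condition on the sorted utilities and on the set of items in each block. The assignments of items to values in different blocks are then independent. Within one block, an assignment $\alpha$ has probability proportional to $e^{X(\alpha)}$, where $X(\alpha)=\sum_a\log f_a(\alpha(a))$.

If the values in the block span a length $\delta$, a transposition changes $X$ by at most $2B\delta$. Expose a uniform assignment one item at a time. The resulting martingale has at most $2w$ increments, each bounded by $2B\delta$. By Hoeffding's lemma, the Kullback--Leibler divergence of the uniform law from the conditional law is
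\[
\log\E_{\rm unif}\,e^{X-\E_{\rm unif}X}\le4wB^2\delta^2 .
\]
The spans sum to at most $1$. So the divergences of all blocks sum to at most $4wB^2\delta_{\max}$, where $\delta_{\max}$ is the largest span.

Every $f_a$ is at least $e^{-B}$, and $w\ge\log n$. By a Chernoff bound on a grid of intervals, with probability at least $1-1/n$ every interval of length $C_Bw/n$ in $(0,1)$ contains more than $2w$ utilities. Hence $\E\delta_{\max}\le C_Bw/n$.

The product of the uniform laws is invariant under $\rho'$. Pinsker's inequality and the triangle inequality now give $\TV(\sigma,\sigma\rho')\le C_Bw/\sqrt n$. With Steps 1 and 2, this proves the bound on $\TV(P',P)$.

\paragraph{Step 4: Learning.}
The functions $\log f_a$ are $B$-Lipschitz and bounded by $B$. For $\delta\le1$, this class has a $\delta$-net in supremum norm, drawn from the class, of size $\exp(C_B/\delta)$ \citep{kt}. Two densities whose logarithms are within $\delta$ satisfy $H^2\le\delta^2$.

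Taking $\delta=\epsilon/\sqrt n$ gives an $\epsilon$-cover of the $B$-regular RUMs of size $\exp(C_Bn^{3/2}/\epsilon)$. Let $\cQ$ be the corresponding cover of the $k$-mixtures. Apply \eqref{eq:yatracos} to $P'$ and rescale $\epsilon$. This proves part (a).\qed

\subsection{Indistinguishability below the Threshold}

We use the models of Section \ref{sec:wave}. Choosing $c$ small makes $m$ larger than any prescribed constant. Also $m\le n^{1/8}$.

\paragraph{Step 1: Reduction to small components.}
Divide $(0,1)$ into $L$ equal windows, and reveal the window of every item. Under both models, these windows are independent and uniform. They determine all comparisons between different windows.

Consider the graph of observed pairs that lie in a common window. Counting spanning trees, the probability that it has a component with more than $m$ vertices is at most
\[
\binom n{m+1}(m+1)^{m-1}(p/L)^m\le n(epn/L)^m\le ne^{-m}.
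\]
Given the windows and this graph, the orders within different components are independent. It suffices to show that, for a component of $v\le m$ items, the two laws of its complete order are within $e^{-m}$ in total variation.

\paragraph{Step 2: Odd terms are small.}
Rescale the window to $(0,1)$ and expand the product of the densities. The two probabilities of any given order differ by at most $2\sum_S|I_S|$, where $S$ ranges over the subsets of $[v]$ of odd size and
\[
I_S=\int_{0<t_1<\dots<t_v<1}\ \prod_{i\in S}\varphi(t_i)\,dt .
\]
Let $i_0=\min S$ and $i_1=\max S$. Integrating out the coordinates before $i_0$ and after $i_1$ gives the factors
\[
\frac{t_{i_0}^{\,i_0-1}}{(i_0-1)!}\qquad\text{and}\qquad\frac{(1-t_{i_1})^{v-i_1}}{(v-i_1)!}.
\]
These factors and all their derivatives are bounded by $1$ on $[0,1]$. Write the remaining coordinates as $t_i=x+y_i$, with $y_{i_0}=0$. The offsets $y$ range over a set of volume at most $1$.

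Extend $\sin^{2m}(\pi t)$ by zero outside $[0,1]$. It is then of class $C^m$, and by Bernstein's inequality for trigonometric polynomials its $i$-th derivative is bounded by $(2\pi m)^i$ for $i\le m$. For fixed $y$, the integral over $x$ has the form
\[
\int_{\mathbb R}F(x)\prod_{i\in S}\cos\big(2\pi D(x+y_i)\big)\,dx .
\]
Here $F$ is of class $C^m$ and supported in $[0,1]$, and by the Leibniz rule $|F^{(m)}|\le(2\pi m^2+2)^m\le(9m^2)^m$.

Because $|S|$ is odd, the product of cosines is an average of complex exponentials of modulus one whose frequencies are odd multiples of $2\pi D$. Integrating by parts $m$ times gives $|I_S|\le(2m^2/D)^m$. The total variation distance for the component is therefore at most
\[
m!\,2^m(2m^2/D)^m\le(4m^3/D)^m=3^{-m}.
\]
There are at most $n$ components. With Step 1, we get $\TV(P_+^{(p)},P_-^{(p)})\le2ne^{-m}$, for every choice of the signs $s_a$.

\paragraph{Step 3: Complete rankings.}
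Since $pn\ge1$ and $p\sqrt n\le m^{-4}$, we have $DL\le108\sqrt n/m$. Consequently
\[
|\psi'|\le\frac{C\sqrt n}m,\qquad \eta\ge\frac{cm}{\sqrt n},\qquad
\int_0^1\psi^2=\frac12\int_0^1\sin^{4m}(\pi t)\,dt\ge\frac c{\sqrt m}.
\]
Let $R_a$ be the position of item $a$, and consider the statistic $Y=\sum_as_a\psi(R_a/n)$.

Choose the signs $s_a$ independently and uniformly. Under model $\theta\in\{\pm1\}$, the utilities are then i.i.d.\ uniform. Given the utilities, the signs are independent with means $\theta\eta\psi(Z_a)$. Hence
\[
\E[Y\mid Z]=\theta\eta\sum_a\psi(Z_a)\psi(R_a/n),\qquad \operatorname{Var}(Y\mid Z)\le n .
\]
As $\E|R_a/n-Z_a|\le C/\sqrt n$, we have $\E\sum_a|\psi(R_a/n)-\psi(Z_a)|\le Cn/m$. Apply Markov's inequality to this sum and Chebyshev's inequality to $\sum_a\psi(Z_a)^2$. With probability at least $1-C/\sqrt m$,
\[
\theta\,\E[Y\mid Z]\ge c\eta n/\sqrt m\ge c\sqrt{nm}.
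\]
By Chebyshev's inequality again, the sign of $Y$ equals $\theta$ with probability at least $1-C/\sqrt m$.

Averaging shows that, for some fixed choice of the signs $s_a$, the two error probabilities sum to at most $C/\sqrt m\le0.01$. For this choice, $\TV(P_+,P_-)\ge0.99$. This proves part (b).\qed

\section{Proof of Proposition \ref{prop:wait}}

A user's comparisons determine the ranking exactly when all $n-1$ adjacent pairs are observed. This event can be recognized from the data, has probability $p^{n-1}$, and is independent of the ranking. The retained users thus give $\Bin(N,p^{n-1})$ independent samples from $P$.

It remains to cover the generic RUMs. Let $m=\lceil n^2/\epsilon\rceil$. For each item, partition the line into $m$ intervals of equal probability. Round its utility to a fixed point of the interval containing it, with all $nm$ points distinct.

Two partitions of the line into $m$ intervals have at most $2m-1$ intersecting pairs of intervals. So rounding changes a given comparison with probability at most $2/m$, and changes the ranking with probability at most $\epsilon$. The rounded model is determined by the order in which the items' points occur along the line. There are at most $n^{nm}$ such orders.

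The $k$-mixtures therefore have a $2\epsilon$-cover of logarithmic size at most $Ckn^3\log n/\epsilon$. Apply \eqref{eq:yatracos} to the retained users, use a Chernoff bound for their number, and rescale $\epsilon$.\qed

\section{Proof of Corollaries \ref{cor:main} and \ref{cor:adaptive}}

Suppose that, whatever the past, the laws of one user's answers under $P_+$ and $P_-$ are within $\delta$ in total variation. Then the data of $N$ users can be coupled to agree with probability at least $1-N\delta$. By the triangle inequality, every estimator satisfies
\begin{equation}\label{eq:lecam}
\max_{\pm}\E_\pm\TV(\widehat P,P_\pm)\ge\tfrac12\TV(P_+,P_-)\,(1-N\delta).
\end{equation}
This exceeds $1/3$ when $\TV(P_+,P_-)\ge0.99$ and $N\le1/(4\delta)$.

The lower bounds of Corollary \ref{cor:main} follow from Theorems \ref{thm:main} and \ref{thm:regular}(b), using monotonicity in $p$ when $p<1/n$. The upper bounds are Proposition \ref{prop:wait} and Theorem \ref{thm:regular}(a).

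For Corollary \ref{cor:adaptive}, take the pair of Theorem \ref{thm:main} at $p=1/2$, and let $\delta_0$ be the bound given there for the observed laws. A specified set of at most $m$ pairs is observed with probability at least $2^{-m}$. So any specified outcomes on these pairs have probabilities within $2^m\delta_0$ under $P_+$ and $P_-$.

Given the past and the learner's randomness, the questions put to one user form a decision tree with at most $2^m$ leaves. The laws of the answers are therefore within $4^m\delta_0$. This is at most $\sqrt{\delta_0}$ when $m\le\frac14\log(1/\delta_0)$, which holds if the constant $C$ in the corollary is large enough. Apply \eqref{eq:lecam} with $\delta=\sqrt{\delta_0}$.\qed

\end{document}
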